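# Singular eigenvector enclosures and the limits of the spectral decomposition of interval matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartman, Hladík and Říha enclose the spectral decompositions of all realizations of an interval matrix, assuming that the Bauer–Fike discs are disjoint. The most frequent failure in their experiments is an eigenvector enclosure that contains a singular matrix. We determine how far any method can avoid this failure in the worst case.

Let the midpoint have order $n$, smallest eigenvalue gap $\gamma$ and eigenvector condition number $\kappa$, and let the radius matrix have norm $\delta$. The discs are disjoint once $\gamma>2\kappa\delta$. For all large $n$ and all $\kappa$, the gap that guarantees an enclosure free of singular matrices has exact order $\kappa^2\delta\sqrt{n\log n}$. For midpoints with real spectrum, the order is $\kappa^2\delta\sqrt n$. The lower bounds allow any scaling and ordering of the eigenvectors and any convex complex intervals.

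These results follow from a criterion for an individual midpoint, written in a random orthonormal basis and equipped with equal radii. We also apply the criterion to Gaussian midpoints, and we bound from below the width of spectral enclosures of matrix powers.

## 1. Introduction

Diagonalization reduces many computations with a matrix to computations with scalars. Hartman, Hladík and Říha [1] carried this idea over to interval matrices. They enclose the eigenvalues in a diagonal matrix $\boldsymbol\Lambda$ and the eigenvectors in a matrix $\boldsymbol V$. Then they invert $\boldsymbol V$ and evaluate $\boldsymbol V\boldsymbol\Lambda^k\boldsymbol V^{-1}$.

Their standing assumption is that the Bauer–Fike discs are disjoint, but this is rarely what goes wrong. In one experiment, the discs intersected in 4% of the instances, while the inversion of $\boldsymbol V$ failed in almost 60%. The authors suggest that better eigenvalue and eigenvector estimates could widen the scope of the approach. We ask how much they can.

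Many methods enclose eigenvalues or eigenpairs of interval matrices; see, e.g., [2, 3, 4, 5]. The distance of a given matrix to componentwise singularity is studied in [6], and the complexity of interval matrix powers in [7]. We know of no earlier result on when *every* eigenvector enclosure must contain a singular matrix.

We give a sufficient condition for a usable enclosure (Theorem 5) and a converse for equal radii in a random basis (Theorem 8). For midpoints with real spectrum, the two conditions differ only in an absolute constant. In the worst case, the disc condition is too weak by a factor of exact order $\kappa\sqrt{n\log n}$ (Theorem 9). The lower bounds are the main contribution; the sufficient condition rests on classical perturbation theory [8].

### 1.1. Interval notation

We write $\boldsymbol A=[A^c-A^\Delta,A^c+A^\Delta]$ for a real interval matrix with midpoint $A^c$ and radius $A^\Delta$. Inequalities and absolute values apply entrywise. A *complex interval* is any nonempty compact convex subset of $\mathbb C$, which covers discs, rectangles and real intervals. The entries of an interval matrix vary independently. An interval matrix is *regular* if all its members are nonsingular.

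The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the all-ones matrix by $J$. We also use the norm
$$\|X\|_\diamond=\min_{\tau\in\mathbb C}\big(|\tau|+\|X-\tau I\|_F\big).$$
It is invariant under orthogonal similarity and satisfies
$$\|X\|\le\big\||X|\big\|\le\|X\|_\diamond\le\|X\|_F,\qquad \|X\|_\diamond^2\ge\|X\|_F^2-|\operatorname{tr}X|^2/n. \tag{1}$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. A *multiple* of a vector is a nonzero complex multiple. A *random* orthogonal matrix is Haar distributed.

## 2. Regular spectral decomposition of an interval matrix

Following [1], a *spectral decomposition* of $\boldsymbol A$ is a pair $(\boldsymbol\Lambda,\boldsymbol V)$ of complex interval matrices, with $\boldsymbol\Lambda$ diagonal, such that each $A\in\boldsymbol A$ equals $V\Lambda V^{-1}$ for some $\Lambda\in\boldsymbol\Lambda$ and $V\in\boldsymbol V$. We call it *regular* if $\boldsymbol V$ is regular. This is exactly what is needed for an enclosure $\boldsymbol V^{-1}$ to exist. Our problem is the following.

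> *How large can $A^\Delta$ be before $\boldsymbol A$ has no regular spectral decomposition?*

The scaling and ordering of the eigenvectors may depend on the realization in any way. Regularity, however, fixes the ordering.

**Observation 1.** *Let $(\boldsymbol\Lambda,\boldsymbol V)$ be regular. A nonzero vector has a multiple in at most one column of $\boldsymbol V$. If $x(A)$ is continuous on a connected subset of $\boldsymbol A$ and spans an eigenspace of $A$, then one fixed column contains a multiple of every $x(A)$.*

*Proof.* The columns are compact, they avoid $0$, and no two of them contain parallel vectors. Each $x(A)$ has a multiple in some column. Hence the columns partition the connected set into finitely many closed subsets. ∎

**Example 2.** For $K>10$, let
$$\boldsymbol A=\begin{pmatrix}0&1&0\\ [1-K^{-2},1+K^{-2}]&K&-K\\ 1&K&-K\end{pmatrix},\qquad V=\begin{pmatrix}1&1&1\\0&1&-1\\1/K&1&-1\end{pmatrix}.$$
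Then $A^c=V\operatorname{diag}(0,1,-1)V^{-1}$ and $\|V\|_F^2\|V^{-1}\|_F^2=(7+K^{-2})(3K^2+1)\le25K^2$. So the Bauer–Fike discs have radius at most $5/K$. They are disjoint and shrink to points as $K\to\infty$.

At the upper endpoint, the eigenvalue near zero is $-1/K$, with eigenvector $(1,-1/K,0)^T$. In a regular decomposition, one column would contain multiples of both $(1,0,1/K)^T$ and $(1,-1/K,0)^T$. Mixing their coordinates gives a multiple of $(1,0,0)^T$. This vector lies in the span of the other two eigenvectors of $A^c$, so no regular decomposition exists.

### 2.1. Condition numbers

Let $A\in\mathbb R^{n\times n}$, $n\ge3$, have simple eigenvalues $\lambda_j$. Choose unit eigenvectors $v_j$, real for real eigenvalues and conjugate for conjugate ones. Let $V$ have columns $v_j$, and let $u_j^T$ be the rows of $V^{-1}$. Put
$$T_j=(I-v_jv_j^*)\sum_{l\ne j}\frac{v_lu_l^T}{\lambda_l-\lambda_j},\qquad \kappa_j=\|u_j\|\ge1,\qquad \mu_j=\|T_j\|_\diamond .$$
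Then
$$(A-\lambda_jI)T_j=I-v_ju_j^T,\qquad T_j(A-\lambda_jI)=I-v_jv_j^*. \tag{2}$$
Thus $\kappa_j$ is the usual condition number of the eigenvalue, and $\mu_j$ is a variant of the condition number of the eigenvector [8, 9].

Non-real eigenvalues require one more quantity. Let $H_j\subset\mathbb R^n$ be spanned by $\operatorname{Re}v_j$ and $\operatorname{Im}v_j$, and let $P_j$ be the orthogonal projector onto $H_j^\perp$. Set $\omega_j=1$ for real $\lambda_j$, and $\omega_j=\min_{|\alpha|=1}\|\operatorname{Re}(\alpha v_j)\|$ otherwise. Define
$$\nu_j=\omega_j^2\,\|P_jT_j\|_\diamond>0 .$$

**Observation 3.** *We have $\kappa_j\ge1/(2\omega_j)$ and $\nu_j\le3\omega_j^2\mu_j$. If $\lambda_j$ is real, then $\nu_j=\mu_j$. Otherwise $\nu_j\ge\frac1{12}(|\operatorname{Im}\lambda_j|/\|A\|)^3\mu_j$.*

*Proof.* For real $\lambda_j$ we have $P_jT_j=T_j$, and everything is immediate. Let $\lambda_j$ be non-real, and drop the index. The first bound follows from $u^T\operatorname{Re}(\alpha v)=\alpha/2$. The second follows from $PT-\tau I=P(T-\tau I)-\tau(I-P)$.

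If $|\alpha|=1$ and $\alpha v=a+ib$, then $\operatorname{Im}\lambda=a^TAb-b^TAa$. Hence $\omega\ge|\operatorname{Im}\lambda|/(2\|A\|)$.

Let $e\perp v$ be a unit vector in the span of $v$ and $\bar v$. Then $T=PT+ee^*T$ and $e^*Ae=\bar\lambda$. By (2),
$$(\bar\lambda-\lambda)e^*T=e^*-e^*(A-\lambda I)PT,\qquad P(A-\lambda I)PT=P.$$
The second identity gives $1\le2\|A\|\|PT\|$, and the first then gives $\|e^*T\|\le2\|A\|\|PT\|/|\operatorname{Im}\lambda|$. So $\mu\le3\|A\|\|PT\|_\diamond/|\operatorname{Im}\lambda|$, which proves the last claim. ∎

To combine the individual eigenvalues, define for positive $s_1,\dots,s_n$
$$N(s_j)=N(s_1,\dots,s_n)=\max\{\|p\| : p\in\mathbb C^n,\ |p^Tv_j|\le s_j\text{ for all }j\}.$$
Averaging over the vectors $p=\sum_j\pm s_ju_j$ gives the first of the bounds
$$\sum_j\kappa_j^2s_j^2\le N(s_j)^2\le\|V^{-1}\|^2\sum_js_j^2, \tag{3}$$
and $p=V^{-T}(V^Tp)$ gives the second. Finally, for $\delta>0$ we put
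$$\delta_j=\min\{\delta,\ 1/(\kappa_j\mu_j)\}.$$
None of these numbers changes under orthogonal similarity.

### 2.2. Enclosing the eigenvectors

The next statement is a version of Stewart's perturbation bound [8]. We fix $j$ and drop it from $\lambda,v,u,T,\mu$.

**Proposition 4.** *Let $\eta:=\rho\kappa_j\mu\le1/6$. For real $E$ with $\|E\|\le\rho$, there are $z=z(E)$ and $\theta=\theta(E)$, continuous in $E$ and zero at $E=0$, such that $x(E)=v+z$ spans the eigenspace of $A+E$ for the eigenvalue $\lambda+\theta$. They are real if $\lambda$ is real, and*
$$z=T(-Ev-Ez+\theta z),\qquad\|z\|\le2\rho\mu,\qquad|\theta|\le2\rho\kappa_j. \tag{4}$$

*Proof.* The map $y\mapsto-Ev-ETy-(u^Ty)Ty$ sends the ball $\|y\|\le2\rho$ into the ball of radius $(1+6\eta)\rho\le2\rho$. Its Lipschitz constant there is at most $5\eta<1$. Let $y$ be the fixed point, and put $z=Ty$ and $\theta=-u^Ty$. Then (4) holds, and (2) gives $(A+E-\lambda I)(v+z)=\theta(v+z)$.

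A larger eigenspace would contain a nonzero $z'\perp v$. By (2), $z'=T(\theta I-E)z'$, which is impossible because $\|T(\theta I-E)\|\le3\eta<1$. ∎

**Theorem 5.** *If $N(\delta_j\mu_j)\le1/6$, then every interval matrix whose midpoint is orthogonally similar to $A$ and whose radius satisfies $\|A^\Delta\|\le\delta$ has a regular spectral decomposition.*

*Proof.* We may assume $A^c=A$. By (3), $\min\{\delta\kappa_j\mu_j,1\}\le1/6$ for every $j$. So $\delta_j=\delta$, and Proposition 4 applies with $\rho=\delta$.

The matrix $K_j=|T_j|(A^\Delta+2\delta\kappa_jI)$ has norm at most $1/2$ by (1). For $|E|\le A^\Delta$, (4) gives $|z|\le|T_j|A^\Delta|v_j|+K_j|z|$. Hence
$$|z|\le r_j:=(I-K_j)^{-1}|T_j|A^\Delta|v_j|,\qquad\|r_j\|\le2\delta\mu_j .$$
Let the $j$-th column of $\boldsymbol V$ consist of discs with centers $v_j$ and radii $r_j$. Let $\boldsymbol\Lambda_{jj}$ be the disc with center $\lambda_j$ and radius $2\delta\kappa_j$.

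Suppose that $p^TV'=0$ for some $V'\in\boldsymbol V$. Then $|p^Tv_j|\le2\delta\mu_j\|p\|$ for all $j$, so $\|p\|\le2N(\delta\mu_j)\|p\|\le\|p\|/3$ and $p=0$. Thus $\boldsymbol V$ is regular. In particular, the $n$ eigenvectors from Proposition 4 are independent and diagonalize $A+E$. ∎

### 2.3. Bounding every enclosure from below

For an orthogonal matrix $Q$, let
$$\boldsymbol A_Q(\delta)=\Big[QAQ^T-\frac\delta nJ,\ QAQ^T+\frac\delta nJ\Big].$$
Its radius matrix has norm $\delta$. We look for one hyperplane that meets all columns of an arbitrary $\boldsymbol V$.

The difficulty is that a method may rescale each eigenvector so as to hide its variation. We therefore use many small groups of coordinates, each carrying a nonnegative functional that annihilates $v_j$. Rescaling cannot hide the variation of such a functional.

**Proposition 6.** *There is an absolute constant $c_1>0$ with the following property. Let $H\subset\mathbb R^n$ have dimension $d\in\{1,2\}$, and let $P$ be the orthogonal projector onto $H^\perp$. Let $p$ be a real unit vector with $\|p-Pp\|\le1/4$. Let $X\ne0$ be a complex matrix with $PX=X$, and put $\tau=\operatorname{tr}X/n$.*

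*For a random $Q$, with probability at least $1-Ce^{-cn}$, there are at least $c_1n$ disjoint index sets $G$ such that:*

*(a) $(Qp)_i\ge1/(2\sqrt n)$ for all $i\in G$;*

*(b) every $h\in QH$ has $h_i\le-\|h\|/(4\sqrt n)$ for some $i\in G$;*

*(c) some $\ell\ge0$, supported on $G$ and with entries summing to $1$, is orthogonal to $QH$, and $g=QX^TQ^T\ell$ satisfies*
$$\|g\|_1\ge c_1\max\{\|X\|_\diamond,\ \sqrt n\,\|g-\tau\ell\|\}.$$

*Proof.* We may assume that $n$ is large. Put $M=X-\tau I$ and scale $X$ so that $|\tau|+\|M\|_F=1$. Then $\|X\|_\diamond\le1$ and $\operatorname{tr}M=0$. Fix at least $n/4$ disjoint sets $G\subseteq\{1,\dots,n-1\}$ of size $d+1$.

Let the columns of $U$ be an orthonormal basis of $H$ followed by $Pp/\|Pp\|$. Let $Y_G$ be the square block of $\sqrt n\,QU$ with rows in $G$. Let $Y_*$ be the matrix with rows $(a_i^T,1)$, where $a_0,\dots,a_d$ are the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$.

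If $Y_G$ lies in a small fixed closed ball $\mathcal O$ around $Y_*$, then (a) and (b) hold. Moreover, each $Y\in\mathcal O$ determines a unique vector $\ell(Y)\ge0$ with entries summing to $1$ that is orthogonal to the first $d$ columns of $Y$. This vector depends smoothly on $Y$.

Fix a Lipschitz function $0\le\chi\le1$ that is supported in $\mathcal O$ and equals $1$ near $Y_*$. Regard $w_G=\chi(Y_G)\ell(Y_G)$ as a vector in $\mathbb R^n$ supported on $G$, and put
$$F(Q)=\sum_G\min\{1,\ \|QX^TQ^Tw_G\|_1\}.$$

*Expectation.* We claim that $\mathbb EF\ge cn$. Fix $G$, and let $q_i^T$ be the rows of $Q$. The block $Y_G$ converges in distribution to a standard Gaussian matrix, so $\chi(Y_G)=1$ with probability at least some absolute $c_2>0$.

Almost surely, the span of the $q_i$, $i\in G$, contains a unit vector $q\perp H$ that is unique up to sign. By invariance, its direction is uniform in $H^\perp$. When $\chi(Y_G)=1$, we have $Q^Tw_G=\pm\|w_G\|q$ and $\|w_G\|\ge1/\sqrt3$. So it suffices to show that $\|QX^Tq\|_1\ge c$ with probability at least $1-c_2/2$.

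Let $m=\|M^TP\|_F$. Since $(I-P)M=-\tau(I-P)$, we have $\|M\|_F^2=m^2+d|\tau|^2$. If $m\le|\tau|/2$, then $|\tau|\ge2/5$, and $\|QX^Tq\|_1\ge|\tau|-m\ge1/5$.

Otherwise $m\ge1/5$. For independent standard Gaussians $\zeta_i$ and weights $a_i\ge0$ with sum $1$, Chernoff's bound gives $\Pr(\sum a_i\zeta_i^2\le t)\le\sqrt{et}$. Writing $q$ as a normalized Gaussian vector, we obtain $\|M^Tq\|\ge c/\sqrt n$ with probability at least $1-c_2/8$.

Since $M$ is traceless, the fourth moments of $Q$ give $\mathbb E|q_i^TM^Tq_l|^2\le2\|M\|_F^2/n^2$ for all $i,l$. By Markov's inequality, with probability at least $1-c_2/8$, the projection of $M^Tq$ onto the span of the $q_i$, $i\in G$, has norm at most $C/n$. On these two events, the real or the imaginary part $f$ of $X^Tq=\tau q+M^Tq$ has distance at least $c/\sqrt n$ from this span.

Given the rows in $G$, the vector $(q_i^Tf)_{i\notin G}$ is uniform on a sphere whose radius is this distance. Its $1$-norm is therefore at least $c$ with probability $1-o(1)$. This proves the claim.

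*Concentration.* Let primes denote the objects belonging to another orthogonal matrix $Q'$. Put $Z=QM^TQ^T$, and let $Z_G$ denote its columns in $G$. Then
$$|F(Q)-F(Q')|\le\sum_G\sqrt n\,\|(Z-Z')_G\|_F+\sum_G\big(\sqrt3|\tau|+\sqrt n\,\|Z'_G\|_F\big)\|w_G-w'_G\|.$$
We have $\|Z-Z'\|_F\le2\|Q-Q'\|_F$ and $\sum_G\|w_G-w'_G\|^2\le Cn\|Q-Q'\|_F^2$. By the Cauchy–Schwarz inequality, $F$ is $Cn$-Lipschitz in the Frobenius norm.

Negating the last row of $Q$ does not change $F$, so we may take $Q$ from $SO(n)$. There, an $L$-Lipschitz function falls $t$ below its mean with probability at most $e^{-cnt^2/L^2}$ [10, Chapter 5]. Hence $F\ge cn$ with probability at least $1-e^{-cn}$.

On this event, at least $c_3n$ sets $G$ have $Y_G\in\mathcal O$ and $\|g\|_1\ge c_3$, for an absolute $c_3>0$. The vectors $\ell$ have disjoint supports and norms at most $1$, so $\sum_G\|g-\tau\ell\|^2\le\|M\|_F^2\le1$. Therefore at least half of these sets also satisfy $\|g-\tau\ell\|^2\le2/(c_3n)$. This gives (c). ∎

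The next step is deterministic. We fix $j$, drop it as before, and write $A$ for $QAQ^T$. Suppose that (b) and (c) hold for $H=H_j$ and $X=P_jT_j$, and let $\mathcal I$ be the union of the sets $G$. For a small absolute constant $\beta\le1/6$ chosen below, put
$$\rho=\beta\omega\delta_j,\qquad\mathcal E=\{E\in\mathbb R^{n\times n}:|E|\le(\rho/n)J\}.$$
Then $\rho\le\delta$, and Proposition 4 applies on $\mathcal E$ with $\eta\le\beta\omega$.

**Proposition 7.** *For each $E\in\mathcal E$, let $\alpha_E$ be a scalar, real if $\lambda$ is real, and assume $|\alpha_0|=1$. If a real interval vector $[\underline b,\overline b]$ contains all the vectors $\xi_E=\operatorname{Re}(\alpha_Ex(E))$, then*
$$D:=\sum_{i\in\mathcal I}(\xi_0-\underline b)_i\ge c\sqrt n\,\delta_j\nu_j .$$

*Proof.* The constants $C$ in this proof do not depend on $\beta$. By Observation 3, we have $\delta_j\nu_j\le3\omega^2$ and $\|z\|\le2\beta\omega/\kappa_j\le4\beta\omega^2$. If $D\ge\beta\omega^2\sqrt n$, we are done. So assume the opposite.

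*The scalars are nearly constant.* Write $\xi_E-\xi_0=h+\operatorname{Re}(\alpha_Ez)$ with $h=\operatorname{Re}((\alpha_E-\alpha_0)v)\in H$. Then $\|h\|\ge\omega|\alpha_E-\alpha_0|$. In each set $G$, take the index provided by (b) and use $\xi_E\ge\underline b$. Summation gives
$$\frac{c_1\sqrt n}4\,\omega|\alpha_E-\alpha_0|\le D+|\alpha_E|\,\|z\|_1\le\beta\omega^2\sqrt n\,(1+4|\alpha_E|).$$
For small $\beta$, this implies
$$|\alpha_E-\alpha_0|\le C\beta\omega\qquad\text{for all }E\in\mathcal E. \tag{5}$$

*Each set contributes.* Fix $G$ and its vector $\ell$. Since $P\ell=\ell$, we have $g=T^T\ell$. Put $\Gamma=\rho\|g\|_1/\sqrt n$ and choose
$$E_{il}=\frac\rho n\operatorname{sgn}\operatorname{Re}(\alpha_0g_iv_l).$$
By (b), every $h\in H$ satisfies $\|h\|_1\ge c_1\sqrt n\|h\|/4$. Applying this to $h=\operatorname{Re}(\alpha_0g_iv)$, which has norm at least $\omega|g_i|$, we get
$$\operatorname{Re}(\alpha_0g^TEv)\ge c_1\omega\Gamma/4. \tag{6}$$
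Also, $|g^TEy|\le\Gamma\|y\|$ for every vector $y$.

Let $\zeta=\ell^Tz$. By (4),
$$\zeta+g^TEv=-g^TEz+\theta\tau\zeta+\theta(g-\tau\ell)^Tz .$$
The first term on the right has modulus at most $4\beta\omega\Gamma$. The second has modulus at most $2\beta\omega|\zeta|$, because $|\tau|\le\mu$. The third has modulus at most $4\beta\omega\Gamma/c_1$, by (c) and $|\theta|\|z\|\le4\eta\rho$. For small $\beta$, it follows that $|\zeta|\le2\Gamma$ and $|\zeta+g^TEv|\le C\beta\omega\Gamma$.

Together with (5), (6) and $\ell^Tv=0$, this yields
$$\ell^T(\xi_0-\xi_E)=-\operatorname{Re}(\alpha_E\zeta)\ge(c_1/4-C\beta)\,\omega\Gamma\ge c_1\omega\Gamma/8$$
once $\beta$ is small enough. The left-hand side is at most $\sum_{i\in G}(\xi_0-\underline b)_i$. By (c), $\omega\Gamma\ge c_1\beta\delta_j\nu_j/\sqrt n$. It remains to sum over the at least $c_1n$ sets $G$. ∎

**Theorem 8.** *There is an absolute constant $C_0$ such that, if $N(\delta_j\nu_j)\ge C_0$ and $Q$ is random, then with probability at least $1-Ce^{-cn}$ the interval matrix $\boldsymbol A_Q(\delta)$ has no regular spectral decomposition.*

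*Proof.* Put $s_j=\delta_j\nu_j$. Conjugate eigenvalues have equal $s_j$, so the real and imaginary parts of a maximizer in $N(s_j)$ are feasible too. Thus there is a real vector $p$ with $\|p\|\ge C_0/2$ and $|p^Tv_j|\le s_j$ for all $j$.

For $h\in H_j$, we have $|p^Th|\le s_j\|h\|/\omega_j\le3\|h\|$. Hence $\|p-P_jp\|\le\|p\|/4$ if $C_0\ge24$. We apply Proposition 6 to $H_j$, $p/\|p\|$ and $P_jT_j$ for every $j$. With the stated probability, all $n$ conclusions hold. We pass to the rotated coordinates.

Suppose that $(\boldsymbol\Lambda,\boldsymbol V)$ is regular. By Observation 1, for each $j$ one column of $\boldsymbol V$ contains a multiple of $x(E)$ for all $E\in\mathcal E$. Different indices $j$ give different columns, as the decomposition of the midpoint shows. We claim that the column belonging to $j$ meets the hyperplane $p^Tx=0$.

Otherwise, its image under $x\mapsto p^Tx$ is a compact convex subset of $\mathbb C$ that avoids $0$. After multiplying the column by a scalar, we have $\operatorname{Re}p^Tx>0$ on all of it. The real parts of its members form a real interval vector $[\underline b,\overline b]$ on which $p^T\xi>0$.

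This interval vector contains a vector $\xi_E=\operatorname{Re}(\alpha_Ex(E))$ for each $E\in\mathcal E$. If $\lambda_j$ is real, we may replace $\alpha_E$ by its real part. Since $p^T\xi_0>0$, we have $\alpha_0\ne0$, and a positive scaling makes $|\alpha_0|=1$.

Now lower the coordinates of $\xi_0$ in $\mathcal I$ to those of $\underline b$. The resulting vector $\xi$ still lies in $[\underline b,\overline b]$. But (a) and Proposition 7 give
$$p^T\xi\le s_j-\frac{\|p\|}{2\sqrt n}\,c\sqrt n\,s_j<0$$
if $C_0$ is large. This contradiction proves the claim.

Choosing a point of the hyperplane from every column produces a singular member of $\boldsymbol V$, contrary to regularity. ∎

For a real spectrum we have $\nu_j=\mu_j$, so Theorems 5 and 8 test the same number. In particular, suppose that $\Phi=N(\mu_j)$ is at least $C_0\max_j\kappa_j\mu_j$. Then, with high probability, the critical value of $\delta$ lies between $1/(6\Phi)$ and $C_0/\Phi$.

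## 3. A study of particular classes of interval matrices

### 3.1. General interval matrices

Let $\gamma$ be the smallest distance between two eigenvalues of $A^c$. Let $\kappa$ be the spectral condition number of an eigenvector matrix of $A^c$, and let $\delta=\|A^\Delta\|$. The assumption of [1] reads $\gamma>2\kappa\delta$. We put $L=1$ for the class of midpoints with real spectrum, and $L=\log n$ for the class of all midpoints.

**Theorem 9.** *There are absolute constants $c,C,n_0$ such that the following holds in both classes, for all $n\ge n_0$ and $\kappa\ge1$.*

*(i) If $\gamma>C\kappa^2\delta\sqrt{nL}$, then $\boldsymbol A$ has a regular spectral decomposition.*

*(ii) Some $\boldsymbol A$ with equal radii and $\gamma\ge c\kappa^2\delta\sqrt{nL}$ has no regular spectral decomposition. Its midpoint has a matrix of unit eigenvectors with condition number $\kappa$.*

*Proof.* (i) A packing argument on the line or in the plane gives $\sum_{l\ne j}|\lambda_l-\lambda_j|^{-2}\le CL/\gamma^2$. Hence $\mu_j\le\|T_j\|_F\le C\kappa\sqrt L/\gamma$.

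The columns of any eigenvector matrix have norms at most its spectral norm. Therefore the matrix $V$ with unit columns satisfies $\|V^{-1}\|\le\kappa$. By (3), $N(\delta_j\mu_j)\le C\kappa^2\delta\sqrt{nL}/\gamma$, and Theorem 5 applies.

(ii) We take a real normal matrix $B$ of order $m\in[n/8,n/2]$. In the real class, its eigenvalues are $1,\dots,\lfloor n/2\rfloor$. In the general class, they are $a\pm bi$ for integers $1\le a,b\le\sqrt n/2$. Denote them by $\lambda_1,\dots,\lambda_m$, with orthonormal eigenvectors $w_j$. For each $j\le m$,
$$cL\le\sum_{l\le m,\ \lambda_l\ne\lambda_j,\bar\lambda_j}|\lambda_l-\lambda_j|^{-2}\le\sum_{l\le m,\ l\ne j}|\lambda_l-\lambda_j|^{-2}\le CL. \tag{7}$$

Choose $\vartheta\in(0,\pi/2]$ with $\cot(\vartheta/2)=\kappa$, so that $\kappa/2\le1/\sin\vartheta\le\kappa$. Put
$$A=\begin{pmatrix}B&t\cot\vartheta\,I\\0&B+tI\end{pmatrix}\oplus\operatorname{diag}(2t,3t,\dots),$$
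where the last block completes the order to $n$. For large $t$, we have $\gamma=1$.

The unit eigenvectors are $(w_j,0)$, $(\cos\vartheta\,w_j,\sin\vartheta\,w_j)$ and coordinate vectors. They do not depend on $t$, and their matrix has condition number $\kappa$. For $j\le m$, we have $v_j=(w_j,0)$ and $u_j=(\bar w_j,-\cot\vartheta\,\bar w_j)$. These $u_j$ are mutually orthogonal, $\kappa_j=1/\sin\vartheta$, and $\omega_j^2\ge1/2$.

As $t\to\infty$, the matrix $T_j$ tends to $\sum_{l\le m,\,l\ne j}v_lu_l^T/(\lambda_l-\lambda_j)$. The limit of $P_jT_j$ is the same sum without the term belonging to $\bar\lambda_j$. It has rank at most $n/2$, so by (1) its $\diamond$-norm is at least $1/\sqrt2$ times its Frobenius norm. Hence (7) gives, for a large fixed $t$,
$$\mu_j\le C\kappa\sqrt L,\qquad\nu_j\ge c\kappa\sqrt L\qquad(j\le m).$$

Take $\delta=C_2/(\kappa^2\sqrt{nL})$ with a large absolute constant $C_2$. For $n\ge n_0$ and $j\le m$, we have $\delta\kappa_j\mu_j\le1$, so $\delta_j=\delta$. By (3), $N(\delta_j\nu_j)\ge cC_2\ge C_0$. Theorem 8 provides the required matrix $\boldsymbol A_Q(\delta)$. ∎

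### 3.2. Random interval matrices

The experiments in [1] use random midpoints. We consider their Gaussian analogues with equal radii. These distributions are invariant under orthogonal similarity, so Theorem 8 applies to the midpoint itself.

**Proposition 10.** *Fix $\varepsilon>0$. Let $A^c$ have independent standard Gaussian entries, and let all radii be at least $n^{-5/2+\varepsilon}$. With probability tending to $1$, there is no regular spectral decomposition.*

*Proof.* We use three known facts, each valid with probability tending to $1$.

1. We have $\|A^c\|\le3\sqrt n$, and by the circular law [11], at least $cn$ eigenvalues satisfy $|\lambda_j|\le\sqrt n/2$ and $|\operatorname{Im}\lambda_j|\ge\sqrt n/4$.
2. Every eigenvalue with $|\lambda_j|\le\sqrt n/2$ has $\kappa_j\ge n^{1/2-\varepsilon/4}$ [12, Theorem 2.4 and Example 2.5].
3. For all $|z|\le\sqrt n/2$, the second smallest singular value of $A^c-zI$ is at most $n^{-1/2+\varepsilon/4}$. For fixed $z$, the local law for singular values [13], [12, Theorem 2.6] gives this with failure probability smaller than any power of $1/n$. A polynomial net makes it uniform, because singular values are $1$-Lipschitz in $z$.

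Consider the eigenvalues from the first fact. The third fact and (2) give $\mu_j\ge\|T_j\|\ge n^{1/2-\varepsilon/4}$, and Observation 3 gives $\nu_j\ge c\mu_j$. With $\delta=n^{-3/2+\varepsilon}$, (3) yields
$$N(\delta_j\nu_j)^2\ge cn\min\{n^{-1+\varepsilon},1\}\to\infty .$$
Theorem 8 applies, and enlarging the radii cannot restore a regular decomposition. ∎

For a symmetric random midpoint, no fixed safety margin in the disc condition is enough. The realizations in the next statement need not be symmetric.

**Proposition 11.** *Fix $t>0$, however small. Let $A^c$ come from the Gaussian orthogonal ensemble, and let all radii equal $t\gamma/n$, so that the Bauer–Fike discs have radius $t\gamma$. With probability tending to $1$, there is no regular spectral decomposition.*

*Proof.* Let $\gamma=\gamma_1\le\gamma_2\le\cdots$ be the gaps between consecutive eigenvalues. We have $\kappa_j=1$ and $\nu_j=\mu_j$. If $\lambda_j$ is the left end of the gap $\gamma_l$, then $\mu_j\ge1/\gamma_l$. By (3),
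$$N(\delta_j\nu_j)^2\ge\sum_l\min\{t\gamma_1/\gamma_l,\,1\}^2 .$$
Feng, Tian and Wei [14, Theorem 1] proved that, in their normalization, the points $n\gamma_l$ converge to a Poisson process on $(0,\infty)$ with intensity $u\,du/4$. The $l$-th point of this process is almost surely asymptotic to $\sqrt{8l}$, so the limiting series diverges. Hence the right-hand side tends to infinity in probability, and Theorem 8 applies. ∎

### 3.3. Powers of interval matrices

One may avoid inverting $\boldsymbol V$ by enclosing the left eigenvectors directly. The same condition numbers then reappear in the width of the result. As in [1], $R(\boldsymbol C)$ denotes the sum of the radii of $\boldsymbol C$. In this subsection, all complex intervals are discs.

**Proposition 12.** *For a random $Q$, the following holds with probability at least $1-Ce^{-cn}$. Let $(\boldsymbol\Lambda,\boldsymbol V)$ be any spectral decomposition of $\boldsymbol A_Q(\delta)$ with pairwise disjoint diagonal entries of $\boldsymbol\Lambda$. Let $\boldsymbol W$ contain $V_0^{-1}$, where $V_0\in\boldsymbol V$ is the factor used for the midpoint. Then, for every $k\ge1$,*
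$$R(\boldsymbol V\boldsymbol\Lambda^k\boldsymbol W)\ge cn\sum_j|\lambda_j|^k\kappa_j\delta_j\nu_j .$$

*Proof.* Apply Proposition 6 for each $j$, with any unit vector $p\perp H_j$. By concentration on the sphere, we may also assume $\|Qu_j\|_1\ge c\sqrt n\,\kappa_j$ for all $j$.

Number the discs so that $\lambda_j\in\boldsymbol\Lambda_{jj}$. Each disc contains exactly one eigenvalue of each realization. By continuity, column $j$ of $\boldsymbol V$ contains a multiple of $x(E)$ for all $E\in\mathcal E$.

Let column $j$ of $V_0$ be $\alpha_jQv_j$. Proposition 7, applied to the real part of column $j$ of $\boldsymbol V/\alpha_j$, gives
$$\sum_i\operatorname{rad}\boldsymbol V_{ij}\ge c|\alpha_j|\sqrt n\,\delta_j\nu_j.$$
Row $j$ of $V_0^{-1}$ has $1$-norm at least $c\sqrt n\,\kappa_j/|\alpha_j|$. Entry $(i,l)$ of the product contains a disc of radius $\sum_j(\operatorname{rad}\boldsymbol V_{ij})\,|\lambda_j|^k\,|(V_0^{-1})_{jl}|$. Summing over $i$ and $l$ completes the proof. ∎

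**Example 13.** Let $A$ be the cyclic shift of order $n$, and let $\delta\le1/n$. Then $|\lambda_j|=\kappa_j=1$, and both $\mu_j$ and $\nu_j$ have order $n$. With high probability, every enclosure in Proposition 12 has $R\ge c\delta n^3$.

For $k\le n$, the interval hull of the $k$-th powers has $R\le n^2((1+\delta)^k-1)\le2k\delta n^2$. So the spectral method overestimates by a factor of at least $cn/k$, however its three factors are computed.

### 3.4. Discussion of the results

The loss in Theorem 9 comes from letting the entries of $\boldsymbol V$ vary independently. A classical similarity argument, which we do not claim as new, shows that it disappears for general convex enclosures.

Let $\mathcal S(Y)$ have entries $Y_{ij}/(\lambda_i-\lambda_j)$ off the diagonal and zeros on it. Bhatia, Davis and McIntosh [15] showed that some integrable function on the plane has Fourier transform $1/z$ for $|z|\ge1$. Its odd part expresses $\mathcal S$ as an integral of unitary similarities, so $\|\mathcal S(Y)\|\le C\|Y\|/\gamma$.

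Let $V$ be an eigenvector matrix of $A^c$ with condition number $\kappa$, and put $E'=V^{-1}EV$. If $\gamma>C\kappa\delta$, the map
$$X\mapsto\mathcal S\big(X\operatorname{diag}(E'+E'X)-E'-E'X\big)$$
preserves the ball $\|X\|\le1/2$. At a fixed point, $V(I+X)$ diagonalizes $A^c+E$. Thus the convex set $\{V(I+X):\|X\|\le1/2\}$ is a regular enclosure. Keeping the dependencies, as suggested at the end of [1], therefore gains a factor of order $\kappa\sqrt{n\log n}$ in the worst case. This gain is lost if the result is converted to an interval matrix before the inversion.

Our results have some limits. For an individual midpoint, Theorems 5 and 8 can leave a wide range of $\delta$ undecided when a bounded number of eigenvalues dominates, or when non-real eigenvalues lie close to the real axis. Proposition 10 is one-sided, and we do not prove that its exponent is optimal. The constant $C_0$ is not evaluated, so the theorems do not predict the failure rates at the small orders tested in [1]. Finally, the variant of [1] for symmetric realizations uses a transpose instead of an inverse and does not need regularity.

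## 4. Conclusions

Disjoint Bauer–Fike discs do not guarantee that any eigenvector enclosure can be inverted, even for a $3\times3$ matrix with one interval entry. In the worst case, the eigenvalue gap that is needed has exact order $\kappa^2\delta\sqrt{n\log n}$, or $\kappa^2\delta\sqrt n$ for real spectra. The explicit enclosure of Theorem 5 attains these orders. Sharper interval estimates of eigenvectors can therefore improve the worst-case guarantee only by a constant factor.

Two questions remain open. One is to determine the critical radius when only a few eigenvalues dominate. The other is to find a matching upper bound for Gaussian midpoints.
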